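# What approximate independence implies about causal effects under unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what small, but not necessarily zero, partial correlations reveal about a causal effect. The setting is a linear Gaussian model with arbitrary unmeasured confounding, unknown causal order and any number of weak edges. In place of strong faithfulness, we assume that each partial correlation is at least a fixed fraction of the strength of the strongest open walk between the two variables. This holds with high probability, uniformly over the magnitudes of the edges. We prove that, up to a change of constants, the effects compatible with the data form a finite union of explicit intervals centered at instrumental variable fits. The resulting confidence set is uniformly valid and, again up to a change of constants, as small as possible at every distribution. When the covariates precede the exposure, the answer has a closed form. The remaining uncertainty is of the order of the smallest gap among three numbers: zero, a regression coefficient and an instrumental variable coefficient.

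## 1 Introduction

Causal graphs are often used to decide whether an effect can be estimated from observational data, and which variables to adjust for. When the graph is unknown, constraint-based algorithms select it from conditional independence judgments (Spirtes et al., 2000). Some patterns of independence even rule out unmeasured confounding of the exposure and the outcome. If independence is exact and known without error, the theory is well developed. It includes complete rules for orientation (Zhang, 2008b), adjustment (Entner et al., 2013; Perković et al., 2018) and identification (Jaber et al., 2019), and procedures that list the possible effects (Malinsky and Spirtes, 2017).

Data can only establish that an association is small. Malinsky (2024) makes this explicit by removing an edge only when an equivalence test shows a partial correlation to be below a tolerance $\delta$. He proves that no true adjacency is lost asymptotically if $\delta$ is at most the smallest nonzero partial correlation. He also proposes using these tests in the FCI algorithm, and raises the problem of tailoring the tolerances to the effect of interest. Our focus is the question behind that problem: given upper bounds on the partial correlations, which values of the effect remain possible?

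Under ordinary faithfulness there is no uniformly consistent answer (Robins et al., 2003). Strong faithfulness restores consistency (Kalisch and Bühlmann, 2007; Colombo et al., 2012), but it forbids weak edges and often fails in dense graphs (Uhler et al., 2013). Spirtes and Zhang (2014) allow weak edges, and Zhao (2026) determines the length of honest intervals near models with one or two weak edges. Both assume that there is no unmeasured confounding. With confounding, Cornia and Mooij (2014) show that one overlooked weak dependence can cause a large error in the effect. Silva and Evans (2016) obtain bounds from user-specified relaxations of faithfulness, and Bucur et al. (2017) give a Bayesian treatment. To our knowledge, no earlier work characterizes the effects that approximate independences leave possible.

We make three contributions.

- We show that a scale-free version of faithfulness is typical, however weak the edges are (Theorem 1).
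- We characterize the compatible effects under this assumption, for any confounding structure and any knowledge of the causal order (Theorem 2, the main result). This gives a confidence set and a matching lower bound (Theorem 3).
- For pre-exposure covariates we reduce the answer to three inequalities and prove that they are complete (Theorem 4). They determine the tolerance that an equivalence test should use.

None of the results requires any conditional independence to hold exactly. The number of measured variables is fixed throughout.

## 2 Background

Let $X=(X_k)_{k\in V}$ be a centered Gaussian vector with covariance $\Sigma$, where $|V|=p$. A *triple* $(i,j,S)$ consists of distinct vertices $i,j$ and a set $S\subseteq V\setminus\{i,j\}$. Its partial covariance is $\sigma_{ij.S}$ and its partial correlation is $\rho_{ij.S}$. Two vertices $A$ and $Y$ are the exposure and the outcome.

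### 2.1 Linear Causal Models

A *model* $M$ consists of an order $<$ on $V$ and equations
$$X=BX+e,\qquad \operatorname{cov}(e)=\Omega,$$
where $B_{kj}=0$ unless $j<k$. Off-diagonal entries of $\Omega$ represent unmeasured confounding. Every linear Gaussian DAG model, with any number of hidden variables, induces a model of this form on its measured variables.

The matrix of total effects is $L=(I-B)^{-1}$, so $\Sigma=L\Omega L^\top$. The target is $\psi(M)=L_{YA}$. Background knowledge is a set $\Pi$ of permitted orders, possibly all of them. Every choice of order and $B$ reproduces $\Sigma$, by taking $\Omega=(I-B)\Sigma(I-B)^\top$. Without further assumptions, the data therefore say nothing about $\psi$.

### 2.2 Weighted Graphs

A *diagram* $H$ consists of an order and, for each $j<k$, two edges: $j\to k$ with weight $d_{jk}\in[0,1]$, and $j\leftrightarrow k$ with weight $c_{jk}=c_{kj}\in[0,1]$. Weight zero means that the edge is absent. Together the two edges form a *bow*, of weight $v_{jk}=\min(d_{jk},c_{jk})$. The diagram $H(M)$ of a model has
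$$d_{jk}=\min(1,|B_{kj}|),\qquad c_{jk}=\min(1,|\Omega_{jk}|).$$

A *walk* is a sequence of consecutive edges, in which vertices may repeat. An inner occurrence of a vertex is a *collider* if both edges have arrowheads there. The walk is *open given $S$* if its colliders are in $S$ and its other inner occurrences are not. Its *strength* is the product of its weights. Let $s_H(i,j\mid S)$ be the largest strength of a walk from $i$ to $j$ that is open given $S$, and write $s_M=s_{H(M)}$. For weights in $\{0,1\}$, $s_H$ is the indicator of m-connection.

If a walk arrives twice at the same vertex with the same edge mark, the part between the two arrivals can be deleted. So walks of at most $2p$ edges suffice, even when the end marks are prescribed. Multiplying the weights by at most $C\ge1$ thus multiplies $s_H$ by at most $C^{2p}$. Changing them by at most $\theta$ changes $s_H$ by at most $2p\theta$.

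## 3 Structure Learning with Weak Edges

### 3.1 Why one tolerance is not enough

Let $X_A=\lambda X_w+e_A$ and $X_Y=\psi X_A+e_Y$. Suppose that $X_w,e_A,e_Y$ have unit variance and that the only nonzero covariance among them is $\operatorname{cov}(e_A,e_Y)=\mu$. The regression of $Y$ on $A$ has bias $\mu/(1+\lambda^2)$, and
$$\sigma_{wY.A}=-\lambda\mu/(1+\lambda^2).$$
An exact zero here, with $\lambda\neq0$, would show that there is no confounding. A value of size $\delta$ only shows that the bias is of size $\delta/|\lambda|$. The meaning of a tolerance depends on the strengths of the other edges, which an unweighted graph discards.

### 3.2 Faithfulness at every scale

For $\varepsilon\in[0,1]$, define a separate tolerance for each triple:
$$\delta_{ij.S}=|\rho_{ij.S}|+\varepsilon .$$
With sample correlations and $\varepsilon=n^{-1/2}$, this is of the order of the smallest tolerance at which the equivalence test rejects.

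For $K\ge1$, call a model *$(K,\varepsilon)$-faithful* if all $|B_{kj}|\le K$ and
$$s_M(i,j\mid S)\le K\,\delta_{ij.S}\quad\text{for every triple.}\tag{1}$$
When $\varepsilon=0$ we say *$K$-faithful*. Edges may be arbitrarily weak. The condition only excludes strong walks that nearly cancel. The set of compatible effects is
$$I_K(\Sigma,\varepsilon)=\{\psi(M): M\text{ is }(K,\varepsilon)\text{-faithful, with covariance }\Sigma\text{ and order in }\Pi\}.$$
In particular, $I_K(\Sigma,0)$ is the identified set.

## 4 An Approach to Bounding Effects from Equivalence Tests

The definition of $I_K$ ranges over a continuum of models. We replace it by finitely many fits, each with an error radius.

### 4.1 Candidate models

Choose an order in $\Pi$ and process the vertices in that order. For each $k$, choose sets $R_k$ and $Q_k$ of earlier vertices, of equal size and possibly empty, such that $\operatorname{cov}(e_{Q_k},X_{R_k})$ is nonsingular. Determine the $k$th equation by
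$$e_k=X_k-\sum_{j\in R_k}B_{kj}X_j,\qquad \operatorname{cov}(e_{Q_k},e_k)=0 .$$
This is an instrumental variable (IV) regression with earlier residuals as instruments. We call the result an *IV model* of $\Sigma$. There are at most $p!\,2^{p^2}$ of them.

Taking $Q_k=R_k$ gives the bow-free models of Brito and Pearl (2002). Residuals also serve as instruments in Chen et al. (2016).

### 4.2 Invisible edges

Let $M$ be $(K,\varepsilon)$-faithful and let $x$ follow $A$. Define $t_x(M)$ as the largest $t\in[0,1]$ such that (1) still holds after $d_{Ax}$ and $c_{Ax}$ in $H(M)$ are each raised to at least $t$. Each check of (1) for a triple is a shortest-path computation. Set
$$r(M)=\max_{x>A}\ t_x(M)\,|L_{Yx}|,$$
with $r(M)=0$ if $A$ is last.

Zhang (2008a) calls a directed edge *visible* if the surrounding ancestral graph rules out its being confounded. The number $t_x$ measures how far $A\to x$ is from visible. The radius $r(M)$ is the largest effect on $Y$ that can pass through the invisible part of one edge out of $A$.

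### 4.3 The procedure

Given $\Sigma$, $\varepsilon$ and $K$:

1. Compute the tolerances $\delta_{ij.S}$ and the IV models of $\Sigma$.
2. Retain the IV models that are $(K,\varepsilon)$-faithful.
3. Return
$$J_K(\Sigma,\varepsilon)=\bigcup_{M\text{ retained}}\big[\psi(M)-Kr(M),\ \psi(M)+Kr(M)\big].$$

## 5 Theoretical Guarantees

We use two assumptions.

- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
- **(A2)** The true model is $K$-faithful.

Assumption (A2) follows the idea of Spirtes and Zhang (2014), who compare a partial correlation with the coefficient of one edge in a triangle. We compare it with all open walks.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if the bound holds in both directions. Constants depend only on $p,\kappa,K$ and any other constants named in the statement. They never depend on $\Sigma$, $\varepsilon$, $n$, $\Pi$, the edge weights or the number of hidden variables. Proofs are in the Appendix.

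**Theorem 1.**
*(a) If $M$ satisfies (A1) and all $|B_{kj}|\le K$, then $|\rho_{ij.S}|\lesssim s_M(i,j\mid S)$ for every triple.*

*(b) Fix any diagram $H$ and any $D\ge1$. For $j<k$ let $B_{kj}=d_{jk}\xi_{kj}$ and $\Omega_{jk}=c_{jk}\xi_{jk}$, and let $\Omega_{jj}=\xi_{jj}$. Suppose that $\xi\in[-D,D]^{p\times p}$ has density at most $D$ and that (A1) holds almost surely. There are $C,\gamma>0$, depending only on $p,\kappa,D$, with the following property. For every $K\ge D$, with probability at least $1-CK^{-\gamma}$, (A2) holds and $s_H(i,j\mid S)\le K|\rho_{ij.S}|$ for every triple.*

One value of $K$ thus serves for all magnitudes, including magnitudes chosen adversarially as a function of $n$. Strong faithfulness has no such property. The proof uses a cancellation-free expansion in the spirit of Draisma et al. (2013). Orders of magnitude of covariance minors are also studied by Boege et al. (2019).

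Our main result is that the procedure is both sound and complete.

**Theorem 2.** *For every $p,\kappa,K$ there is $K'$ such that, for all $\Sigma$ satisfying (A1), all $\varepsilon\in[0,1]$ and all $\Pi$,*
$$I_K(\Sigma,\varepsilon)\subseteq J_{K'}(\Sigma,\varepsilon)\qquad\text{and}\qquad J_K(\Sigma,\varepsilon)\subseteq I_{K'}(\Sigma,\varepsilon).$$

The number of intervals is bounded, so the Lebesgue measure of $J_K$ satisfies
$$|J_K|\asymp\max_{M\text{ retained}}\ \max_{x>A}\ t_x(M)\,|L_{Yx}| .$$
Apart from a finite choice of model, all uncertainty about the effect is accounted for by single bows at the exposure. This is a quantitative counterpart of amenability (Perković et al., 2018), which asks that every possibly causal path from $A$ to $Y$ start with a visible edge.

Now let $\widehat\Sigma$ be the second moment matrix of $n$ independent observations.

**Theorem 3.** *Fix $\alpha,\eta\in(0,1)$.*

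*(a) For every $K$ there are $K_1,K_2,n_0$ with the following property. For $n\ge n_0$ and every $\Sigma$ satisfying (A1), the set $\widehat C=J_{K_1}(\widehat\Sigma,n^{-1/2})$ satisfies*
$$I_K(\Sigma,0)\subseteq\widehat C\subseteq I_{K_2}(\Sigma,n^{-1/2})$$
*with probability at least $1-\alpha$. In particular, it covers $\psi$ uniformly under (A1) and (A2).*

*(b) For every $K_2$ there is $K_3$ with the following property. Let $\widetilde C$ be any confidence set with coverage $1-\alpha$ at all $K_3$-faithful models that have order in $\Pi$ and satisfy (A1) with $2\kappa$. Under every $\Sigma$ satisfying (A1), each point of $I_{K_2}(\Sigma,n^{-1/2})$ belongs to $\widetilde C$ with probability at least $1-\alpha-\eta$. Hence*
$$\mathbb E|\widetilde C|\ge(1-\alpha-\eta)\,|I_{K_2}(\Sigma,n^{-1/2})| .$$

The lower bound holds at each $\Sigma$, and not only in the worst case. The comparison is with procedures that are valid for a larger faithfulness constant. In the next section this costs only a constant factor in length.

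## 6 Estimating effects with pre-exposure covariates

Suppose every order in $\Pi$ ends with $A,Y$, and put $W=V\setminus\{A,Y\}$. This is the usual design of an observational epidemiologic study. Any two variables may be confounded. For $Z\subseteq W$ and $w\in W\setminus Z$, the regression coefficient and the IV coefficient are
$$\beta_Z=\sigma_{AY.Z}/\sigma_{AA.Z},\qquad \beta_{w,Z}=\sigma_{wY.Z}/\sigma_{wA.Z}.$$
Neither $Z$ nor $w$ is assumed to be valid. Ratios with zero denominator are omitted below.

**Theorem 4.** *Assume (A1), and let $\psi\in I_K(\Sigma,\varepsilon)$. For all $Z$ and $w$,*
$$|\psi|\lesssim\delta_{AY.Z},\qquad |\psi|\lesssim\frac{\delta_{wY.Z}}{\delta_{wA.Z}},\qquad |\psi-\beta_Z|\lesssim\frac{\delta_{wY.Z\cup A}}{\delta_{wA.Z}}.\tag{2}$$
*Conversely, let $R$ be the minimum of $1$ and all the right-hand sides in (2). Then $[\psi-R,\psi+R]\subseteq I_{K'}(\Sigma,\varepsilon)$ for a constant $K'$.*

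When $\varepsilon=0$, the three right-hand sides are of order
$$|\beta_Z|,\qquad|\beta_{w,Z}|,\qquad|\beta_{w,Z}-\beta_Z| .$$
The last follows from $\sigma_{wY.Z\cup A}=\sigma_{wY.Z}-\beta_Z\sigma_{wA.Z}$, and it is the contrast of Hausman (1978). So if two of the numbers $0,\beta_Z,\beta_{w,Z}$ nearly agree, the effect is near them. No other use of (A2) locates the effect more accurately, apart from a constant factor. The rules of Entner et al. (2013) correspond to exact agreement.

Take $\varepsilon=n^{-1/2}$, and suppose the truth is $K_0$-faithful. By Theorems 3 and 4, for every sufficiently large $K$, the set $\widehat C$ has diameter $\lesssim R$ with probability $1-\alpha$. Every confidence set valid over the same class has expected measure $\gtrsim R$.

This also settles the choice of tolerance in this design. To certify a bias of at most $b$ for the adjustment set $Z$, one should test $\rho_{wY.Z\cup A}$ at a tolerance proportional to $b\,|\rho_{wA.Z}|$.

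For a prespecified $(w,Z)$, the constant can be made explicit without Gaussianity and without reference to $p$. Let
$$X_A=G+\tau\zeta,\qquad X_Y=\psi X_A+U.$$
Here $(X_W,G,U,\zeta)$ has any fixed law with finite variances, and $\zeta$ is uncorrelated with the other components. Partial covariances refer to linear residuals.

**Proposition 5.** *Suppose $\sigma_{wA.Z}\ne0$ and $(\psi,\tau)$ is random. Suppose the densities of $\log\sigma_{AA.Z}$ given $\psi$, and of $\log|\psi|$ given $\tau$, are at most $h$. For $K>1$, each of the inequalities*
$$|\psi|\le K|\beta_Z|,\qquad|\psi|\le K|\beta_{w,Z}|,\qquad|\psi-\beta_Z|\le K|\beta_{w,Z}-\beta_Z|$$
*fails with probability at most $h\log\frac{K+1}{K-1}$.*

For example, $h=1/2$ and $K=21$ give a probability below $0.05$.

## 7 Unknown causal order and the FCI algorithm

The set $I_K$ can be small without any knowledge of the order. The following is an approximate version of the familiar Y-structure argument.

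**Proposition 6.** *Assume (A1), and let $\Pi$ be arbitrary. There is a constant $C$ with the following property. If distinct $u,w\notin\{A,Y\}$ satisfy $C\delta_{uw}<|\rho_{uA}\rho_{wA}|$, then every $\psi\in I_K(\Sigma,\varepsilon)$ satisfies*
$$|\psi-\sigma_{AY}/\sigma_{AA}|\lesssim\delta_{wY.A}/|\rho_{wA}| .$$

One might hope to read all such conclusions from a single graph. In the exact theory, the circles on all $\circ\!\!\to$ edges of the FCI output can be turned into tails at once (Zhang, 2008b). The corresponding step can fail here.

Fix the order $1<\dots<5$ and a small $t$. Let $H$ have the following edges.

| Weight | Edges |
|---|---|
| $1$ | $1\leftrightarrow4,\ 2\leftrightarrow5,\ 3\to4,\ 3\to5$ |
| $t$ | $1\leftrightarrow2,\ 1\leftrightarrow3,\ 2\leftrightarrow3$ |
| $t^2$ | $1\leftrightarrow5,\ 2\leftrightarrow4$ |
| $t^4$ | $4\leftrightarrow5$ |

Adding $1\to3$ with weight $t$ leaves $s_H$ unchanged. A walk that uses the new edge has strength at most $t$, so only the pairs $(1,5)$, $(2,4)$ and $(4,5)$ need checking.

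- If $3\notin S$, each pair already has an open walk through $3$ of strength at least $t$.
- If $3\in S$, a new walk has a collider at $3$, and so has strength at most $t^2$. An existing walk matches this, except for the pair $(4,5)$ with $S=\{3\}$.
- In that case the walk cannot visit $2$. It enters $5$ by an edge of weight at most $t^2$, and so has strength at most $t^4=s_H(4,5\mid 3)$.

Symmetrically, $2\to3$ can be added. Draw $\Sigma$ from $H$ as in Theorem 1(b). With high probability, by Lemmas 1 and 2 in the Appendix, one faithful model of $\Sigma$ has $|B_{31}|=t$ and another has $|B_{32}|=t$. But $|\rho_{14.3}|\asymp|\rho_{25.3}|\asymp1$. Joining the corresponding walks through $1\to3\leftarrow2$ shows that every faithful model has $|B_{31}B_{32}|\lesssim t^4$. The two causes are possible separately but not together.

## 8 Conclusion

Equivalence tests supply upper bounds on partial correlations. We have characterized what those bounds imply about a causal effect when unmeasured confounding is unrestricted and no edge need be exactly absent. The conclusions depend on ratios of partial correlations, so tolerances should be chosen for each hypothesis separately.

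The results have three limitations. First, the constants in Theorems 1–4 grow with $p$ and have not been optimized, and the general procedure is an exhaustive search. Second, completeness is relative to (A2), just as the completeness of FCI is relative to faithfulness. Assumptions about other constraints, such as vanishing tetrads, may yield more. Third, apart from Proposition 5, the results concern linear Gaussian models. A discrete or nonparametric version of Theorem 2 remains open.

## Appendix

**Proof of Theorem 1.** Fix a triple. Put $T=V\setminus S$ and $N=I-B$, and let $N_T$ consist of the columns of $N$ in $T$. Since $\Sigma^{-1}=N^\top\Omega^{-1}N$, the covariance of $X_T$ given $X_S$ is $(N_T^\top\Omega^{-1}N_T)^{-1}$. This is minus the lower right block of $\Gamma^{-1}$, where
$$\Gamma=\begin{pmatrix}\Omega&N_T\\N_T^\top&0\end{pmatrix}.$$

Label the first $p$ indices "head at $k$", for $k\in V$, and the others "tail at $k$", for $k\in T$. Write $\Gamma=\Gamma_0-E$, where $\Gamma_0$ keeps the entries whose two indices belong to the same vertex. Then $E$ has entry $B_{lk}$ between the head at $l$ and the tail at $k$, and entry $-\Omega_{kl}$ between the heads at $k$ and $l$. With $\omega_k=\Omega_{kk}$, the block of $\Gamma_0^{-1}$ at $k$ is
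$$1/\omega_k\quad(k\in S),\qquad\begin{pmatrix}0&1\\1&-\omega_k\end{pmatrix}\quad(k\in T).$$

Expand $\Gamma^{-1}=\sum_{m\ge0}(\Gamma_0^{-1}E)^m\Gamma_0^{-1}$ as a formal power series in the edge coefficients, over the ring of Laurent polynomials in $\omega$. The nonzero terms of the entry between the tails at $i$ and $j$ are indexed by the open walks from $i$ to $j$. Each is the product of the edge coefficients along the walk, a Laurent monomial in $\omega$, and a sign. The sign is determined by the total degree in the off-diagonal entries of $\Omega$ and in the $\omega_k$ with $k\in T$. So like terms do not cancel.

Let $P=\det\Sigma_{SS}$ and $F=P\sigma_{ij.S}$. Both are minors of $\Sigma$, up to sign, and hence integer polynomials in $(B,\Omega)$. Only finitely many such polynomials arise for a given $p$. The constant term of $P$ is $\prod_{k\in S}\omega_k$, so $P$ is an invertible series. The identities $F=P\sigma_{ij.S}$ and $\sigma_{ij.S}=P^{-1}F$ give:

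- (i) every monomial of $F$ is divisible by the edge product of some open walk;
- (ii) the edge product of every open walk is divisible by the edge part of some monomial of $F$.

Under (A1), $|F|\asymp|\rho_{ij.S}|$. All entries of $B$ and $\Omega$ are bounded, so (i) proves (a).

For (b), assume $s_H(i,j\mid S)>0$, since otherwise there is nothing to prove. The weights are at most one. By (ii), $F$ as a polynomial in $\xi$ therefore has a coefficient of absolute value at least $s_H(i,j\mid S)$. By equivalence of norms, its supremum on the cube is $\gtrsim s_H(i,j\mid S)$.

We use the inequality of Brudnyi and Ganzburg (1973). If $f\neq0$ is a polynomial of degree at most $q$ on a convex body in $\mathbb R^m$, then the set where $|f|\le\theta\sup|f|$ has relative volume at most $4m\theta^{1/q}$. As the density of $\xi$ is bounded,
$$\mathbb P\big(K|\rho_{ij.S}|<D^{2p}s_H(i,j\mid S)\big)\le CK^{-1/q},$$
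with $C$ and $q$ independent of $K$ and $H$. Finally, $s_M\le D^{2p}s_H$ and $|B_{kj}|\le D\le K$. A union bound over triples finishes the proof. ∎

The proof of Theorem 2 uses three lemmas. The first adds to a diagram all edges that are already implied by its walks. It plays the role of passing to a maximal graph in Richardson and Spirtes (2002).

**Lemma 1.** *Every diagram $H$ has a* closure *$\bar H$, with the same order and with weights at least as large, such that $s_{\bar H}=s_H$. For $j<k$, the weights of $\bar H$ satisfy:*

- *(C1) $d_{ik}\ge d_{ij}v_{jk}$ for $i<j$;*
- *(C2) $c_{ik}\ge c_{ij}v_{jk}$ for $i\notin\{j,k\}$;*
- *(C3) $d_{jk}\ge q^2\min(d_{lk},c_{jk})$ whenever $l<k$ and $\bar H$ has a directed path from $j$ to $l$ of strength $q$. The trivial path has $q=1$.*

*Proof.* For each $S\subseteq V\setminus\{j\}$, take the largest strength of an $H$-walk from $j$ to $k$ that is open given $S$, with a tail at $j$ and an arrowhead at $k$. Give $j\to k$ in $\bar H$ the minimum of these values. Define the weight of $j\leftrightarrow k$ in the same way, using arrowheads at both ends and all $S\subseteq V$. An edge is itself such a walk, so no weight decreases.

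Consider an $\bar H$-walk that is open given $S$, and in which any endpoint carrying a tail lies outside $S$. Replace each edge by an open $H$-walk with the same end marks and at least the same strength. Collider status at the junctions is unchanged. We obtain an open $H$-walk with the same end marks and at least the same strength.

This proves $s_{\bar H}=s_H$. It also shows that a weight of $\bar H$ can be bounded below by exhibiting a suitable $\bar H$-walk for each $S$.

For (C1) and (C2), start with $i\to j$ or $i\leftrightarrow j$, respectively. Continue with $j\to k$ if $j\notin S$, and with $j\leftrightarrow k$ if $j\in S$.

For (C3), let $j\notin S$. If the path avoids $S$, follow it and then take $l\to k$. Otherwise follow it to its first vertex in $S$, retrace it to $j$, and take $j\leftrightarrow k$. ∎

In the next two lemmas, $H$ is a closure and $\Sigma$ satisfies (A1). A model *fits* $H$ if it has the same order and satisfies $|B_{kj}|\lesssim d_{jk}$ and $|\Omega_{jk}|\lesssim c_{jk}$ for $j<k$. For such a model $s_M\lesssim s_H$, the entries of $L$ are bounded, and the eigenvalues of $\Omega$ are bounded above and away from zero.

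Constants in the conclusions may depend on those in the hypotheses. Each lemma will be applied a number of times that is bounded in terms of $p$.

**Lemma 2.** *Let $M$ fit $H$, let $j<k$, and let $|\theta|\lesssim v_{jk}$. Replacing $e_k$ by $e_k+\theta e_j$ gives a model with the same covariance that fits $H$. If $j=A$, the effect changes by $-\theta L_{Yk}$.*

*Proof.* The matrix $I-B$ is multiplied on the left by $I+\theta E_{kj}$, where $E_{kj}$ is a matrix unit. The edge coefficients that change are
$$B'_{kj}=B_{kj}-\theta,\qquad B'_{ki}=B_{ki}+\theta B_{ji}\ \ (i<j),\qquad\Omega'_{ki}=\Omega_{ki}+\theta\Omega_{ji}\ \ (i\ne k).$$
The required bounds follow from the definition of $v_{jk}$, (C1) and (C2). The last claim follows from $L'=L(I-\theta E_{kj})$. ∎

The key step is the converse: these are the only ways to change an equation within the weights of $H$.

**Lemma 3.** *Let $M$ fit $H$. Let $M'$ have the same order and covariance, and differ from $M$ only in the $k$th row of $B$. Suppose $|B'_{kj}|\lesssim d_{jk}$ and $|\Omega'_{jk}|\lesssim c_{jk}$ for all $j<k$. Then*
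$$e'_k=e_k+\sum_{j<k}\theta_je_j\qquad\text{with}\quad|\theta_j|\lesssim v_{jk}.$$
*In particular, $M'$ fits $H$.*

*Proof.* Put $h_l=B_{kl}-B'_{kl}$. Then
$$e'_k-e_k=\sum_{l<k}h_lX_l=\sum_{j<k}\theta_je_j,\qquad\theta_j=\sum_{l<k}h_lL_{lj}.$$
Let $m=\max_j|\theta_j|$, and suppose $m>0$. Put $u_j=\operatorname{cov}(e_j,e'_k-e_k)=\Omega'_{jk}-\Omega_{jk}$. Both $h$ and $u$ are bounded linear functions of $\theta$, so $|h_l|\lesssim m$ and $|u_j|\lesssim m$. Also
$$\sum_{j<k}\theta_ju_j=\operatorname{var}(e'_k-e_k)\gtrsim m^2 .$$
Hence some $j$ has both $|\theta_j|\gtrsim m$ and $|u_j|\gtrsim m$. The second bound gives $c_{jk}\gtrsim m$.

By the first bound and the formula for $\theta_j$, some $l<k$ has $|h_l|\gtrsim m$ and $|L_{lj}|\gtrsim1$. Thus $d_{lk}\gtrsim m$. Since $L_{lj}$ is a sum over directed paths, $H$ has a directed path from $j$ to $l$ of strength $\gtrsim1$. Now (C3) gives $d_{jk}\gtrsim m$, and so $|\theta_j|\lesssim v_{jk}$.

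Subtract $\theta_je_j$ from $e'_k$. By the calculation in Lemma 2, the hypotheses on the $k$th equation still hold, and one fewer coefficient is nonzero. Repeating this at most $p$ times bounds every $\theta_j$. Lemma 2 then shows that $M'$ fits $H$. ∎

**Proof of Theorem 2.** *Second inclusion.* Let $M$ be retained. If $r(M)=0$ there is nothing to prove, so let $x$ attain $r(M)>0$. Raise the bow between $A$ and $x$ in $H(M)$ to $t_x(M)$, and let $H$ be the closure. Then $s_H\le K\delta$, $v_{Ax}\ge t_x(M)$, and $M$ fits $H$.

Apply Lemma 2 with $(j,k)=(A,x)$ and $|\theta|\le Kt_x(M)$. The resulting models are $(K',\varepsilon)$-faithful for a constant $K'$. Their effects fill the interval $[\psi(M)-Kr(M),\psi(M)+Kr(M)]$.

*First inclusion.* Let $M$ be $(K,\varepsilon)$-faithful, and let $H$ be the closure of $H(M)$. We replace the equations of $M$ in order, keeping a model that fits $H$. At vertex $k$, with the earlier errors fixed, consider the linear system
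$$\operatorname{cov}(e_j,X_k)=\sum_{l<k}B_{kl}\operatorname{cov}(e_j,X_l)+\Omega_{jk},\qquad j<k,$$
in the unknowns $B_{kl}$ and $\Omega_{jk}$. Its solutions are exactly the possible $k$th equations.

Require the unknowns of zero weight to vanish, and minimize
$$\sum_l|B_{kl}|/d_{lk}+\sum_j|\Omega_{jk}|/c_{jk}$$
over the others. The current equation is feasible, so the minimum is $\lesssim1$.

Choose a minimizer with the fewest nonzero entries. The corresponding columns of the system are linearly independent. Otherwise we could move along a null vector supported on them. The objective is locally linear in that direction, hence constant, and in one of the two directions we could continue until an entry vanishes.

The system has full row rank, so these columns extend to a basis. Let $R_k$ index the basic unknowns $B_{kl}$, and let $Q_k$ index the nonbasic unknowns $\Omega_{jk}$. Then $|R_k|=|Q_k|$, the matrix $\operatorname{cov}(e_{Q_k},X_{R_k})$ is nonsingular, and $\Omega_{jk}=0$ for $j\in Q_k$. The new equation is therefore an IV regression as in Section 4.1. By Lemma 3 the new model fits $H$. Later replacements do not alter this equation.

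We end with an IV model $M^0$ that fits $H$. It satisfies $I-B^0=T(I-B)$, where $T$ is a product of at most $p^2$ matrices $I+\theta E_{kj}$ with $|\theta|\lesssim v_{jk}$. By (C1) and (C2), $v_{ij}v_{jk}\le v_{ik}$ for $i<j<k$. Hence $|T_{kj}|\lesssim v_{jk}$ for $j<k$. Since $L=L^0T$,
$$|\psi(M)-\psi(M^0)|=\Big|\sum_{x>A}L^0_{Yx}T_{xA}\Big|\lesssim\max_{x>A}\ v_{Ax}|L^0_{Yx}| .$$

The weights of $H(M^0)$ are at most a constant times those of $H$. This remains true after its bow between $A$ and $x$ is raised to $v_{Ax}$. Also $s_H=s_M\le K\delta$. For a large enough constant $K'$, the model $M^0$ is therefore retained at level $K'$ and has $t_x(M^0)\ge v_{Ax}$ for all $x>A$. Thus $\psi(M)\in J_{K'}(\Sigma,\varepsilon)$.

Both families of sets increase with $K$, so one $K'$ serves for both inclusions. ∎

**Proof of Theorem 3.** Put $\varepsilon=n^{-1/2}$. Suppose $\Sigma$ and $\Sigma'$ satisfy (A1) with $2\kappa$, and $\|\Sigma-\Sigma'\|_F\lesssim\varepsilon$. We claim that for each $K$ there is $K'$ with
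$$I_K(\Sigma,\varepsilon)\subseteq I_{K'}(\Sigma',\varepsilon).\tag{3}$$
Given a model of $\Sigma$, keep its order and $B$, and recompute $\Omega$ from $\Sigma'$. The effect is unchanged. The weights, the walk strengths and the partial correlations all change by $\lesssim\varepsilon$. This proves (3).

For (a), we have $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le2p^2\kappa^2/n$. So with probability at least $1-\alpha$,
$$\|\widehat\Sigma-\Sigma\|_F\le p\kappa\sqrt{2/\alpha}\ \varepsilon .$$
For $n\ge n_0$, this implies that $\widehat\Sigma$ satisfies (A1) with $2\kappa$. On this event, (3) and Theorem 2 give constants such that
$$I_K(\Sigma,0)\subseteq I_{K'}(\widehat\Sigma,\varepsilon)\subseteq J_{K_1}(\widehat\Sigma,\varepsilon)\subseteq I_{K''}(\widehat\Sigma,\varepsilon)\subseteq I_{K_2}(\Sigma,\varepsilon).$$

For (b), perturb the entries of $\Sigma$ above the diagonal by independent uniform variables on $[-\theta\varepsilon,\theta\varepsilon]$, and extend symmetrically to obtain $\Sigma'$. The Kullback–Leibler divergence between the laws of the two samples is at most a constant times $n\theta^2\varepsilon^2=\theta^2$. By Pinsker's inequality, we can fix $\theta>0$ so small that their total variation distance is at most $\eta$ and $\Sigma'$ satisfies (A1) with $2\kappa$.

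Let $m$ be the number of triples. Each $\sigma'_{ij.S}$ equals $\Sigma'_{ij}$ minus a function of other entries. Therefore
$$\mathbb P\big(|\sigma'_{ij.S}|\le\theta\varepsilon/(2m)\big)\le1/(2m).$$
So some realization has $|\rho'_{ij.S}|\gtrsim\varepsilon$ for every triple. For this $\Sigma'$, the term $\varepsilon$ in (1) can be absorbed into the constant. With (3) we get
$$I_{K_2}(\Sigma,\varepsilon)\subseteq I_{K_3}(\Sigma',0).$$
Under $\Sigma'$, each point on the right lies in $\widetilde C$ with probability at least $1-\alpha$. Under $\Sigma$, the probability is at least $1-\alpha-\eta$. Integrating over the points gives the last claim. ∎

Theorem 4 and Proposition 6 rest on two inequalities.

**Lemma 4.** *Let $M$ be $(K,\varepsilon)$-faithful and satisfy (A1). Let $Z$ consist of vertices before $A$, and let $w,x$ be distinct vertices outside $Z\cup\{A\}$. Write $b_x=\sigma_{Ax.Z}/\sigma_{AA.Z}$, and define $b_w$ likewise. Then*
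$$|L_{xA}|\lesssim\delta_{Ax.Z},\qquad|\rho_{wA.Z}|\,|L_{xA}|\lesssim\delta_{wx.Z},\tag{4}$$
$$|b_w-L_{wA}|\,|b_x-L_{xA}|\lesssim\delta_{wx.Z\cup A}.\tag{5}$$

*Proof.* If $L_{xA}\ne0$, some directed path from $A$ to $x$ has strength $\gtrsim|L_{xA}|$. It avoids $Z$, which gives the first bound in (4). By Theorem 1(a), there is a walk from $w$ to $A$, open given $Z$, of strength $\gtrsim|\rho_{wA.Z}|$. Joining it to the path makes $A$ a non-collider. This gives the second bound.

For (5), delete the directed edges out of $A$. This leaves $X_A$ and $X_Z$ unchanged and replaces $X_x$ by $X_x-L_{xA}X_A$. The new covariance satisfies (A1) with a different constant.

By Theorem 1(a), the new diagram has a walk from $A$ to $x$, open given $Z$, of strength $\gtrsim|b_x-L_{xA}|$. There are no tails at $A$, and $A\notin Z$. So the walk has an arrowhead at $A$ and never returns there. The same holds for $w$. The two walks join at the collider $A$ to form a walk in $H(M)$ that is open given $Z\cup\{A\}$. Now apply (1). ∎

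**Proof of Theorem 4.** Apply Lemma 4 with $x=Y$. Here $L_{wA}=0$ and $|b_w|\asymp|\rho_{wA.Z}|$. This gives (2) with $|\rho_{wA.Z}|$ in the denominators. We may add $\varepsilon$ to the denominators, because $|\psi|$ and $|\psi-\beta_Z|$ are bounded and each numerator is at least $\varepsilon$.

For the converse, let $M$ be a $(K,\varepsilon)$-faithful model with effect $\psi$. Form $H$ from $H(M)$ by raising both edges between $A$ and $Y$ to at least $R$. We show that $s_H\lesssim\delta$. As $Y$ is last, every inner occurrence of $Y$ is a collider. Walks that avoid $Y$ are unchanged, which leaves two cases.

*Walks from $w$ to $Y$, open given $S\not\ni Y$.* Only the last edge can have been raised. Suppose it was, so that it has weight $R$. If $w=A$, the strength is at most $R\le\delta_{AY.S}$.

Otherwise put $Z=S\setminus\{A\}$. The part of the walk up to its first visit to $A$ lies in $H(M)$ and is open given $Z$. The total strength is therefore at most
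$$K\delta_{wA.Z}R\le K\delta_{wY.S},$$
whether $S=Z$ or $S=Z\cup\{A\}$.

*Walks from $i$ to $j$ through $Y\in S$.* Put $S'=S\setminus\{Y\}$. Cut the walk at its first and last visits to $Y$. By the previous case and Theorem 1(a), its strength is at most
$$K^2\delta_{iY.S'}\delta_{jY.S'}\lesssim s_M(i,Y\mid S')\,s_M(j,Y\mid S')+\varepsilon\le s_M(i,j\mid S)+\varepsilon\lesssim\delta_{ij.S}.$$
The middle inequality joins two walks at the collider $Y$.

Thus $s_H\lesssim\delta$. The model $M$ fits the closure of $H$, in which $v_{AY}\ge R$. Lemma 2 with $(j,k)=(A,Y)$ gives $(K',\varepsilon)$-faithful models with effect $\psi-\theta$ for every $|\theta|\le R$. ∎

**Proof of Proposition 5.** Put $v=\sigma_{AA.Z}$. Then
$$\beta_Z=\psi+a/v,\qquad\beta_{w,Z}=\psi+b,$$
where $a=\sigma_{GU.Z}$ and $b=\sigma_{wU.Z}/\sigma_{wG.Z}$ do not depend on $(\psi,\tau)$. Failure of the three inequalities implies, respectively,
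$$|1+a/(v\psi)|<1/K,\qquad|1+b/\psi|<1/K,\qquad a\ne0\ \text{ and }\ |1-bv/a|<1/K .$$
Given $\tau$, each of the first two events confines $\log|\psi|$ to an interval of length $\log\frac{K+1}{K-1}$. The third confines $\log v$ to an interval of that length. ∎

**Proof of Proposition 6.** Use Lemma 4 with $Z=\varnothing$. By (4), $|\rho_{uA}||L_{wA}|\lesssim\delta_{uw}$. Since $|b_w|\asymp|\rho_{wA}|$, the hypothesis gives $|L_{wA}|\le|b_w|/2$ when $C$ is large enough. So $|b_w-L_{wA}|\gtrsim|\rho_{wA}|$, and (5) with $x=Y$ gives the result. ∎
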